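# On the Kernels for Which Weighted MMD Has a Benign Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which kernels allow a $K$-atom distribution on the line to be fitted by $N\ge K$ freely weighted particles without spurious local minima of the maximum mean discrepancy (MMD). Extended total positivity is known to suffice. We study translation-invariant kernels of Sobolev type, none of which has that property. We show that the absence of spurious local minima forces such a kernel to be Markov, but does not force it to be totally positive. For the Matérn family the answer is complete: the landscape is benign if and only if the smoothness $\nu$ is one of $3/2,5/2,7/2,\ldots$ For every other $\nu>0$, however large $N$ is, some target with $\lceil\nu/2\rceil+1$ atoms has a spurious local minimum. With simplex weights and $\nu\in(1/2,3/2)\cup(5/2,7/2)\cup\cdots$, a single finitely supported target has local minima with the same positive MMD for all large $N$.

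## 1 Introduction

Weighted quantisation replaces a probability measure $P^*$ by a weighted sum of $N$ point masses. When the error is measured by the MMD (Gretton et al., 2012), the optimal weights solve a linear system, but the locations must be found by nonconvex optimisation. A basic test of this approach is the well-specified case. If $P^*$ has $K\le N$ atoms, does every local minimum recover it?

Logarajah, Knoblauch and Sharrock (2026, Theorem 4) proved that it does on the line, provided the weights are unconstrained and the kernel is extended totally positive (ETP). This includes the Gaussian kernel. It excludes all kernels of finite smoothness, such as the Matérn, Wendland and powered exponential families. Those authors suggest extending their guarantees to further kernels. We begin from the converse question:

> *What must be true of a kernel if its well-specified MMD landscape has no spurious local minima?*

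In particular, is total positivity necessary? And when the threshold $N\ge K$ fails, can a larger function of $K$ replace it?

**Table 1.** Summary of results. Kernels are of Sobolev order $s=\nu+\frac12$, and $K_\nu=\lceil\nu/2\rceil+1$. The terms are defined in Section 3.

| Setting and result | Particles | Conclusion |
|---|---|---|
| **Relaxed weights**, non-Markov kernel (Theorem 4) | $N=K_\nu$ | Some $K_\nu$-atom target has a spurious local minimum. |
| **Relaxed weights**, fractional kernel (Theorem 6) | any $N\ge K_\nu$ | Some $K_\nu$-atom target has a spurious local minimum. |
| **Relaxed weights**, totally positive kernel, $s\ge2$ (Theorem 7) | $N\ge K$ | No $K$-atom target has a spurious local minimum. |
| **Relaxed weights**, certain kernels that are not totally positive (Theorem 8) | $N\ge K$ | No $K$-atom target has a spurious local minimum. |
| **Simplex weights**, fractional kernel, $\lfloor s\rfloor$ odd (Theorem 10) | all large $N$ | One atomic target has local minima of fixed positive MMD. |

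Our contributions (cf. Table 1) are the following.

1. We prove a necessary condition: a benign Sobolev kernel is Markov, meaning that the reciprocal of its spectral density is a polynomial. For kernels of fractional order we prove more, namely that no particle threshold depending only on $K$ exists.
2. We show that totally positive Sobolev kernels of order at least two are benign. This completes the classification of Matérn kernels, and of all Sobolev kernels of order below three. In order three we construct benign kernels that are not totally positive.
3. For simplex weights and fractional kernels with $\lfloor s\rfloor$ odd, we show that even a target-dependent threshold, or an approximate guarantee, is impossible.

## 2 Related work

The closest work is Logarajah et al. (2026). Besides the result above, their Theorems 6 and 7 treat simplex weights and the Gaussian kernel. With enough particles, every local minimum is accurate if the target is compactly supported, and exact if it is finitely supported. We use their formulation, and their argument for relocating a particle of zero weight. Balanov and Bendory (2026) obtain the threshold $N\ge K$ for the population likelihood of univariate Gaussian location mixtures, also through variation diminishing. The relaxed objective underlies the algorithm of Belhadji et al. (2026).

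Total positivity has a long history in quadrature with free nodes (Barrar et al., 1974; Micchelli and Pinkus, 1977; Karvonen et al., 2019). Our proof of Theorem 7 adapts classical zero counting for splines (de Boor and Schoenberg, 1976). For more general kernels, work on spike deconvolution describes basins of attraction around the true parameters (Traonmilin and Aujol, 2018; Kalra et al., 2026). A converse question related to ours arises in weighted $H^2$ rational approximation. There, Leblond et al. (2002) show that uniqueness of the critical point for rational targets strongly restricts the weight. We know of no earlier result connecting MMD landscapes with the Markov property.

Our negative results draw on three known ideas. The first is the link between Markov Gaussian processes and locality of the RKHS inner product (Pitt, 1971); see Lindgren et al. (2011) for the Matérn case. The second is the half-space Poisson kernel of $(-\Delta)^s$ (Abatangelo et al., 2019), whose sign depends on the parity of $\lfloor s\rfloor$. The same parity causes maximum principles to fail on disconnected domains (Abatangelo et al., 2018). The third is the persistence of local minima under $\Gamma$-convergence (Kohn and Sternberg, 1989). We prove the versions we need.

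## 3 Problem setup

We work on $\mathbb R$ with a real, even kernel $k(x,y)=k(x-y)$, where $k(x)=\frac1{2\pi}\int e^{i\omega x}\hat k(\omega)\,d\omega$.

**Definition 1.** The kernel is *Sobolev of order* $s>1/2$ if, for some $C$,
$$C^{-1}(1+\omega^2)^{-s}\le\hat k(\omega)\le C(1+\omega^2)^{-s}.$$
A Sobolev kernel is *Markov* if $1/\hat k$ agrees almost everywhere with a polynomial. It is *fractional* if $s\notin\mathbb N$ and $|\omega|^{2s}\hat k(\omega)$ converges as $|\omega|\to\infty$.

Throughout, $k$ is Sobolev and
$$\nu=s-\tfrac12,\qquad r=\lceil\nu\rceil,\qquad K_\nu=\lceil\nu/2\rceil+1.$$
The Matérn kernel has $\hat k\propto(\lambda^2+\omega^2)^{-\nu-1/2}$. It is Markov for half-integer $\nu$ and fractional otherwise. The kernels $e^{-|x|^\alpha}$ with $\alpha\in(0,1)\cup(1,2)$ are fractional, with $\nu=\alpha/2$.

The RKHS $\mathcal H_k$ is the Sobolev space $H^s$. We give its dual $H^{-s}$ the Hilbert norm $\|\mu\|^2=\frac1{2\pi}\int|\hat\mu|^2\hat k$, so that $\operatorname{MMD}(P,Q)=\|P-Q\|$. For $P=\sum_{i=1}^Nw_i\delta_{x_i}$, set
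$$F(\mathbf w,\boldsymbol x)=\|P-P^*\|^2,\qquad \bar F(\boldsymbol x)=\min_{\mathbf w\in\mathbb R^N}F(\mathbf w,\boldsymbol x),\qquad \Delta=k*(P-P^*).$$
The *relaxed* problem minimises $\bar F$. The *simplex* problem minimises $F$ over nonnegative weights summing to one. The function $\Delta$ is the *witness*. If $P^*$ has at most $N$ atoms, a local minimum with positive value is *spurious*.

**Definition 2.** The kernel is *benign* if $\bar F$ has no spurious local minimum, for every $K$, every $K$-atom probability measure $P^*$ and every $N\ge K$.

## 4 Relaxed variant

Our counterexamples consist of a tight cluster of heavy atoms near the origin and one light atom at $y>0$. Each heavy atom holds one particle. The remaining particles lie to the left of the cluster, which acts as a barrier. We first make this reduction precise, then show that any correlation across the barrier traps a particle. Full proofs are in App. B.

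### 4.1 Structural properties of barriers

Let $W=\operatorname{span}\{\delta_0,\ldots,\delta_0^{(r-1)}\}$, the space of elements of $H^{-s}$ supported at the origin. For a finite-dimensional subspace $V\subset H^{-s}$ and $y>0$, define
$$\Phi_V(\mathbf b,\boldsymbol x)=\min_{v\in V}\Big\|\delta_y-\sum_{i=1}^nb_i\delta_{x_i}-v\Big\|^2 .$$
A *trap* for a lower semicontinuous function $\Phi$ is a bounded open set $O$ with $\min_{\overline O}\Phi<\min_{\partial O}\Phi$. A trap in the variables $(\mathbf b,\boldsymbol x)$ is *admissible* if the $x_i$ are negative and distinct throughout $\overline O$.

**Proposition 3.** *Suppose that, for some $y>0$ and $n\ge1$, the function $\Phi_W$ has an admissible trap. Then some $K_\nu$-atom target has a spurious local minimum of $\bar F$ with $N=K_\nu-1+n$ particles. This minimum lies in a trap for $F$.*

*Proof sketch.* Small changes in the weight and location of a heavy particle at $z$ generate $\delta_z$ and, if $\nu>1$, also $\delta_z'$. When $K_\nu-1$ heavy atoms merge, the span of these directions converges to $W$. Traps persist under both limits. ∎

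The last assertion means that these minima are not artefacts of a flat objective. They survive all sufficiently small perturbations of the target.

### 4.2 Necessity of the Markov property

**Theorem 4.** *If $k$ is not Markov, then some $K_\nu$-atom target has a spurious local minimum of $\bar F$ with $N=K_\nu$. Hence every benign Sobolev kernel is Markov.*

*Proof sketch.* Condition the Gaussian process with covariance $k$ on its value and all its existing derivatives at $0$. A single particle at $x<0$ seeks to maximise its squared conditional correlation with $y$. This correlation vanishes as $x\to0$ and as $x\to-\infty$. So there is a trap unless it vanishes identically, and that is the Markov property. ∎

In particular, no compactly supported Sobolev kernel is benign, since an entire function $\hat k$ cannot be the reciprocal of a nonconstant polynomial. This covers the differentiable Wendland kernels (Wendland, 2005).

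### 4.3 Fractional kernels

To trap many particles, we pass to small scales, where only the tail of $\hat k$ matters. Let
$$\dot H=\Big\{\mu\in H^{-s}:\ \|\mu\|_*^2:=\frac1{2\pi}\int|\hat\mu(\omega)|^2|\omega|^{-2s}\,d\omega<\infty\Big\}.$$
A nonzero polynomial of degree below $\nu$ is not square integrable against $|\omega|^{-2s}$ near $0$. Thus $\dot H\cap W=\{0\}$, and an element of $\dot H$ is determined by its restriction to $\mathbb R\setminus\{0\}$. Put $\Phi_*(\mathbf b,\boldsymbol x)=\|\mu\|_*^2$ if some $\mu\in\dot H$ equals $\delta_1-\sum_{i\le n}b_i\delta_{x_i}$ off the origin, and $\Phi_*=\infty$ otherwise.

**Proposition 5.** *Let $s\notin\mathbb N$. For every $n\ge1$, the function $\Phi_*$ has an admissible trap on whose closure every $b_i$ has the sign of $\sin\pi s$.*

*Proof sketch.* Seen from the negative half-line, the atom at $1$ is equivalent to a density of one sign. No finite set of particles represents a density, so each additional particle strictly improves the fit. It is therefore costly for any particle to vanish, collide, escape, or approach the barrier. ∎

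**Theorem 6.** *Let $k$ be fractional. For every $N\ge K_\nu$, some $K_\nu$-atom target has a spurious local minimum of $\bar F$ with $N$ distinct particles of nonzero weight. If $\lfloor s\rfloor$ is even, all its weights are positive.*

For $\nu\le2$, two target atoms suffice.

### 4.4 Markov kernels

By Schoenberg's theorem (App. A), the totally positive Sobolev kernels are exactly those with
$$1/\hat k(\omega)=c\prod_{j=1}^s(\lambda_j^2+\omega^2),\qquad c,\lambda_j>0. \tag{1}$$
They are not ETP, and a nonzero combination of their translates can vanish on an interval. The main point of the next result is that a stationary witness cannot do so when $s\ge2$.

**Theorem 7.** *Every kernel of the form (1) with $s\ge2$ is benign.*

Total positivity is nevertheless not necessary.

**Theorem 8.** *For all sufficiently small $\theta>0$, the kernel with*
$$1/\hat k(\omega)=(1+\omega^2)\big((4+\omega^2)^2+\theta\big)$$
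*is benign and is not totally positive.*

*Proof sketch.* Zero counting on the whole line is unavailable, because the characteristic roots are not all real. We show directly that every gap between stationary particles contains a target atom. This reduces to the positivity of two functions on a single gap. On gaps of bounded length, positivity is inherited from $\theta=0$. On long gaps, the real roots $\pm1$ dominate. ∎

These results combine into two classifications.

**Corollary 9.**

*(a) The Matérn kernel is benign if and only if $\nu\in\{3/2,5/2,\ldots\}$. For every other $\nu>0$ and every $N\ge K_\nu$, some $K_\nu$-atom target has a spurious local minimum with $N$ particles.*

*(b) A Sobolev kernel of order $s<3$ is benign if and only if it is totally positive and $s=2$.*

## 5 Simplex variant

The target in Theorem 6 depends on $N$. With simplex weights, this dependence can be removed for half of the fractional orders.

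**Theorem 10.** *Let $k$ be fractional with $\lfloor s\rfloor$ odd. There are a probability measure $P^*$ with finitely many atoms, say $K$, and a constant $c_0>0$ such that, for every $N\ge K$, the simplex problem has a local minimum with $\operatorname{MMD}(P,P^*)=c_0$.*

*Proof sketch.* Here $\sin\pi s<0$, so the conditional correlation across the barrier is negative. Adding distant heavy atoms makes the effect of the mass constraint negligible. The witness behind the barrier then exceeds its value at the active particles. Any number of particles of zero weight can be placed there, and giving them mass increases the objective. ∎

Thus neither of the simplex guarantees of Logarajah et al. (2026) extends to, for example, the Matérn kernels with $\nu=1$ or $\nu=3$.

## 6 Conclusion

**Summary.** Among Sobolev kernels of order at least two, total positivity implies a benign landscape, and a benign landscape implies the Markov property. Neither implication reverses. The Matérn kernels with $\nu=3/2,5/2,\ldots$ have the threshold $N\ge K$, while an arbitrarily small change in $\nu$ removes every threshold depending only on $K$.

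**Limitations and future work.** Our counterexamples have very unequal weights and come from limiting arguments, so they give no estimate of how often an algorithm is trapped. We have not classified the benign Markov kernels of order three or more. We also leave open whether a target-dependent threshold exists for fractional kernels, either in the relaxed problem or in the simplex problem with $\lfloor s\rfloor$ even.

# Supplementary Materials

## A Background and preliminaries

### A.1 Standard facts

**Point masses.** The distribution $\delta_x^{(j)}$ lies in $H^{-s}$ exactly when $j\le r-1$. The map $x\mapsto\delta_x\in H^{-s}$ is of class $C^{r-1}$. For $j\le r-1$, the Riemann–Lebesgue lemma gives $\delta_x^{(j)}\rightharpoonup0$ as $|x|\to\infty$. Weak convergence in $H^{-s}$ or $\dot H$ implies convergence as distributions.

**Fractional integration** (Gelfand and Shilov, 1964). The distributions $\gamma_a(t)=(-t)_+^{a-1}/\Gamma(a)$, defined for all real $a$ by analytic continuation, are supported in $(-\infty,0]$. They satisfy $\gamma_a*\gamma_{a'}=\gamma_{a+a'}$ and $\gamma_0=\delta_0$. For $s>0$, the Fourier transform of $\gamma_{-s}$ is $(-i\omega)^s$.

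**Total positivity.** A kernel is totally positive if $\det[k(x_i-y_j)]\ge0$ for all increasing finite sequences $(x_i)$ and $(y_j)$. By Schoenberg (1951), an even, integrable, nonzero function has this property exactly when
$$1/\hat k(\omega)=ce^{a\omega^2}\prod_j(1+\omega^2/\lambda_j^2),\qquad c>0,\quad a\ge0,\quad \lambda_j>0,\quad \sum_j\lambda_j^{-2}<\infty.$$
A totally positive Sobolev kernel is log-concave and tends to zero, so it is integrable. Polynomial growth of $1/\hat k$ then gives (1).

### A.2 Two limiting arguments

**Lemma 11.** *Let $O$ be a trap for $\Phi$. Let $\Phi_t$ be continuous functions such that, as $t\to0$,*
$$\limsup\Phi_t(\zeta)\le\Phi(\zeta)\le\liminf\Phi_t(\zeta_t)\qquad\text{whenever }\zeta_t\to\zeta\text{ in }\overline O.$$
*Then $O$ is a trap for $\Phi_t$ for all small $t$.*

*Proof.* By compactness of $\partial O$,
$$\limsup\min_{\overline O}\Phi_t\le\min_{\overline O}\Phi<\min_{\partial O}\Phi\le\liminf\min_{\partial O}\Phi_t.\qquad∎$$

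For a finite set $Z$, let $V_Z$ be spanned by the $\delta_z$, $z\in Z$, together with the $\delta_z'$ if $\nu>1$. Write $Q_0=\sum_z\delta_z$ and $Q_{a,\xi}=\sum_za_z\delta_{\xi_z}$. Let $U$ be an open box of parameters $(a,\xi)$ in which $a_z\in(\frac12,\frac32)$ and the $\xi_z$ range over bounded neighbourhoods of the points $z$ with disjoint closures.

**Lemma 12.** *Consider families $v_\varepsilon=(Q_{a,\xi}-Q_0)/\varepsilon$, where $(a,\xi)\in\overline U$ depends on $\varepsilon\to0$.*

*(a) If $v_\varepsilon$ is bounded, then $a_z\to1$, $\xi_z\to z$, and every weak limit point of $v_\varepsilon$ lies in $V_Z$.*

*(b) Every $v\in V_Z$ is the norm limit of such a family with the same total mass as $v$.*

*Proof.* (a) Test $v_\varepsilon$ against smooth cutoffs of $1$ and $t-z$ around $z$. This shows that $(a_z-1)/\varepsilon$ and $a_z(\xi_z-z)/\varepsilon$ are bounded. For any test function $\varphi$, Taylor's theorem gives
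$$v_\varepsilon(\varphi)=\sum_z\Big[\frac{a_z-1}\varepsilon\varphi(z)+\frac{a_z(\xi_z-z)}\varepsilon\varphi'(z)\Big]+O(\varepsilon).$$
A weak limit point is therefore a combination of the $\delta_z$ and $\delta_z'$. It belongs to $H^{-s}$, so it lies in $V_Z$.

(b) If $v=\sum_z(\alpha_z\delta_z-\beta_z\delta_z')$, take $a_z=1+\varepsilon\alpha_z$ and $\xi_z=z+\varepsilon\beta_z$. ∎

## B Proofs

### B.1 Relaxed variant: spurious minima

**Proof of Proposition 3.** Let $O$ be an admissible trap for $\Phi_W$.

*Step 1: a finite barrier.* Put $J=K_\nu-1$, so that $2J\ge r$, and let $Z_\tau=\{0,\tau,\ldots,(J-1)\tau\}$. For $j\le r-1$, take the divided difference of $x\mapsto\delta_x$ on the first $j+1$ terms of $0,0,\tau,\tau,\ldots$ It lies in $V_{Z_\tau}$ and converges in norm to $(-1)^j\delta_0^{(j)}/j!$ as $\tau\to0$. So every element of $W$ is a norm limit of elements of $V_{Z_\tau}$.

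Conversely, a weak limit of elements of $V_{Z_\tau}$ is supported at $0$, and so lies in $W$. Together with weak lower semicontinuity of the norm, these facts verify the hypotheses of Lemma 11. Hence $O$ is a trap for $\Phi_{V_Z}$ for some $Z=Z_\tau\subset[0,y)$.

*Step 2: heavy atoms.* Multiplying the target by a positive constant only rescales $\bar F$. We may therefore use the unnormalised target $Q_0+\varepsilon\delta_y$. Choose $U$ so small that, on $\overline U\times\overline O$, the points $\xi_z$, $x_i$ and $y$ are all distinct. For $P=Q_{a,\xi}+\varepsilon\sum_ib_i\delta_{x_i}$,
$$\varepsilon^{-2}F=\Big\|\delta_y-\sum_ib_i\delta_{x_i}-v_\varepsilon\Big\|^2 .$$
By Lemma 12, the minimum of this expression over $\overline U$ converges to $\Phi_{V_Z}$ in the sense of Lemma 11. For small $\varepsilon$, every minimiser over $\overline U\times\overline O$ thus has $(\mathbf b,\boldsymbol x)\in O$. By Lemma 12(a), it also has $(a,\xi)\in U$.

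So $U\times O$ parametrises a trap for $F$, and a minimiser in it is a local minimum of $F$. Its value is positive because $y$ is not an atom of $P$. Its weights are optimal by convexity. Near a configuration of distinct locations, the optimal weights are unique and continuous in the locations. Hence it is also a local minimum of $\bar F$. ∎

**Proof of Theorem 4.** Let $\Pi$ be the orthogonal projection of $H^{-s}$ onto $W^\perp$, and let $k_0(x,y)=\langle\Pi\delta_x,\Pi\delta_y\rangle$. This is the reproducing kernel of
$$\mathcal H_0=\{f\in\mathcal H_k:\ f^{(j)}(0)=0\text{ for }j<r\}.$$

Suppose first that $k_0(x,y)=0$ whenever $x<0<y$. Let $\mathcal A_\pm$ be the closed span of $\{k_0(\cdot,x):\pm x>0\}$. These two spaces are orthogonal. They span $\mathcal H_0$, since a function orthogonal to both vanishes off the origin. Any $\varphi\in C_c^\infty(0,\infty)$ is orthogonal to $\mathcal A_-$, and so lies in $\mathcal A_+$. Likewise any $\psi\in C_c^\infty(-\infty,0)$ lies in $\mathcal A_-$.

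Let $\kappa$ be the inverse Fourier transform of $1/\hat k$, an even tempered distribution. Then
$$\kappa\big(\varphi*\psi(-\,\cdot)\big)=\langle\varphi,\psi\rangle_{\mathcal H_k}=0.$$
Letting $\psi$ run through an approximate identity shows that $\kappa$ vanishes on $(0,\infty)$. By evenness it is supported at $0$. Thus $1/\hat k$ is a polynomial, contrary to hypothesis.

We may therefore fix $y>0$ such that $k_0(\cdot,y)$ is not identically zero on $(-\infty,0)$. For $x<0$ we have $k_0(x,x)>0$. With $n=1$,
$$\Phi_W(b,x)=k_0(y,y)-G(x)+k_0(x,x)\big(b-b^*(x)\big)^2,$$
where
$$G(x)=\Big\langle\Pi\delta_y,\frac{\Pi\delta_x}{\|\Pi\delta_x\|}\Big\rangle^2,\qquad b^*(x)=\frac{k_0(x,y)}{k_0(x,x)}.$$

The unit vector $\Pi\delta_x/\|\Pi\delta_x\|$ lies in $W^\perp$ and is supported on $\{x,0\}$. As $x\to0$, its weak limit points lie in $W\cap W^\perp=\{0\}$, so $G(x)\to0$. As $x\to-\infty$, we have $\delta_x\rightharpoonup0$. Since $W$ is finite-dimensional, $\|\Pi\delta_x\|^2\to k(0)$, and again $G(x)\to0$.

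The continuous function $G\ge0$ is not identically zero. Hence there is an interval $[\alpha,\beta]\subset(-\infty,0)$ on which its maximum exceeds both endpoint values. For $B>\max_{[\alpha,\beta]}|b^*|$, the set $(-B,B)\times(\alpha,\beta)$ is an admissible trap. Apply Proposition 3. ∎

**Proof of Proposition 5.** Let $\sigma$ be the sign of $\sin\pi s$. For $n\ge0$, let $\mathcal C_n$ consist of those $\mu\in\dot H$ which equal $\delta_1-\sum_{i\le n}b_i\delta_{x_i}$ off the origin, with $x_i<0$ and $\sigma b_i\ge0$. Put $d_n=\inf_{\mathcal C_n}\|\mu\|_*^2$, where $\inf\emptyset=\infty$.

A distributional limit of nonnegative measures on $(-\infty,0)$ with at most $n$ atoms is again such a measure. So $\mathcal C_n$ is weakly sequentially closed, and $d_n$ is attained whenever it is finite. Weak compactness also shows that $\Phi_*$ is lower semicontinuous.

*Step 1: one-particle residuals.* Define
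$$e_x=\delta_x-\sum_{j<r}\frac{(-x)^j}{j!}\delta_0^{(j)},\qquad u_x=e_1-\sin(\pi s)\,|x|^{-\nu}e_x\quad(x<0).$$
Then $\hat e_x(\omega)=T(x\omega)$, where $T(t)=e^{-it}-\sum_{j<r}(-it)^j/j!$ satisfies $|T(t)|\le C\min(|t|^r,|t|^{r-1})$. We claim that
$$u_x\in\mathcal C_1,\qquad\|u_x\|_*^2\le C\big(1+\big|\log|x|\big|\big). \tag{2}$$

If $\nu\notin\mathbb N$, then $r-1<\nu<r$. Hence $\|e_x\|_*=|x|^\nu\|e_1\|_*<\infty$, and (2) follows.

If $\nu\in\mathbb N$, then $r=\nu$ and $\sin(\pi s)|x|^{-\nu}=x^{-\nu}$. With $B(t)=T(t)/t^\nu$,
$$\|u_x\|_*^2=\frac1{2\pi}\int|B(\omega)-B(x\omega)|^2\,\frac{d\omega}{|\omega|}.$$
The function $B$ is bounded, is Lipschitz near $0$, and is $O(1/|t|)$ at infinity. The range where $|\omega|$ lies between $1$ and $1/|x|$ contributes $O(|\log|x||)$, and the rest contributes $O(1)$. This proves (2).

*Step 2: their average.* Consider the probability measure
$$\Lambda(dx)=\frac{dx}{\pi|x|^{1/2}(1+|x|)}\qquad\text{on }(-\infty,0).$$
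The map $x\mapsto u_x$ is weakly continuous. By (2), the Bochner integral $\mu_\infty=\int u_x\,\Lambda(dx)$ exists in $\dot H$. Off the origin it equals $\delta_1-\rho$, where
$$\rho(x)=\frac{\sin\pi s}{\pi\,|x|^s(1+|x|)}\,\mathbf 1_{\{x<0\}}.$$
This is the Poisson kernel of Abatangelo et al. (2019, Eq. (1.4)). We show that $\mu_\infty$ is orthogonal to every element of $\dot H$ supported in $(-\infty,0]$.

The Fourier multiplier $(-i\omega)^{-s}$ defines an isometry $I$ of $\dot H$ onto $L^2$. By dominated convergence, $I\mu$ is the $L^2$ limit, as $\epsilon\downarrow0$, of the convolution of $\mu$ with $e^{\epsilon t}\gamma_s(t)$, whose transform is $(\epsilon-i\omega)^{-s}$. So $I$ preserves the property of being supported in $(-\infty,0]$.

Let $g(t)=(1-t)^{s-1}\mathbf 1_{(0,1)}(t)/\Gamma(s)$. This lies in $L^2$ because $s>1/2$, and $I^{-1}g=\gamma_{-s}*g$. Since $g-\gamma_s*\delta_1$ is supported in $(-\infty,0]$, we have $I^{-1}g=\delta_1$ on $(0,\infty)$. For $x<0$, the substitution $w=(1-t)/(t-x)$ gives
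$$I^{-1}g(x)=\frac1{\Gamma(s)\Gamma(-s)}\int_0^1\frac{(1-t)^{s-1}}{(t-x)^{s+1}}\,dt=\frac{|x|^{-s}}{s\,\Gamma(s)\Gamma(-s)(1+|x|)}=-\rho(x).$$
Thus $I^{-1}g$ and $\mu_\infty$ agree off the origin, so they are equal. As $g$ is supported in $[0,1]$, the orthogonality follows.

*Step 3: strict improvement.* We show that $d_n<d_{n-1}$ for all $n\ge1$. By (2), $d_n<\infty$, so we may assume that $d_{n-1}$ is attained at some $\mu$. The difference $\mu-\mu_\infty$ is supported in $(-\infty,0]$. It is nonzero because $\rho$ is not atomic. By Step 2,
$$\int\langle\mu,u_x-\mu\rangle_*\,\Lambda(dx)=\langle\mu,\mu_\infty-\mu\rangle_*=-\|\mu-\mu_\infty\|_*^2<0.$$
Choose $x$ for which the integrand is negative. For small $t>0$, the element $(1-t)\mu+tu_x$ lies in $\mathcal C_n$ and has smaller norm than $\mu$.

*Step 4: the trap.* Let $\Omega$ be the open set of $(\mathbf b,\boldsymbol x)$ with all $\sigma b_i>0$ and with distinct negative $x_i$. Let $\mathcal M=\{\Phi_*=d_n\}\cap\Omega$. By Step 3, every minimiser in $\mathcal C_n$ has exactly $n$ atoms on $(-\infty,0)$. In particular, $\mathcal M$ is nonempty.

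Any sequence of minimisers has a subsequence converging weakly to a minimiser. The limit also has exactly $n$ atoms, so the weights and locations converge along a further subsequence. Hence $\mathcal M$ is compact. Let $O$ be a bounded open neighbourhood of $\mathcal M$ with $\overline O\subset\Omega$. On the compact set $\partial O$, the lower semicontinuous function $\Phi_*$ exceeds $d_n$. So $O$ is the required trap. ∎

**Proof of Theorem 6.** Normalise $k$ so that $|\omega|^{2s}\hat k(\omega)\to1$. For $0<\eta\le1$, let $k_\eta(x)=\eta^{-2\nu}k(\eta x)$. Then $\hat k_\eta(\omega)=\eta^{-2s}\hat k(\omega/\eta)$, so
$$C^{-1}(1+\omega^2)^{-s}\le\hat k_\eta(\omega)\le C|\omega|^{-2s},\qquad \hat k_\eta(\omega)\to|\omega|^{-2s}\quad(\eta\to0). \tag{3}$$
Let $\Phi^\eta$ be the function $\Phi_W$ for the kernel $k_\eta$, with $y=1$ and $n=N-K_\nu+1$. We check that $\Phi^\eta\to\Phi_*$ in the sense of Lemma 11.

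If $\Phi_*(\zeta)$ is finite, the element of $\dot H$ defining it is a competitor for $\Phi^\eta(\zeta)$. Dominated convergence gives the upper inequality.

Now let $\zeta_\eta\to\zeta$, along a sequence on which $\Phi^\eta(\zeta_\eta)$ has a finite limit. By the lower bound in (3), the minimising elements of the finite-dimensional space $W$ are bounded. Along a subsequence they converge, so the Fourier transforms of the residuals converge pointwise. Fatou's lemma gives the lower inequality.

The trap of Proposition 5 is therefore a trap for $\Phi^\eta$ for some $\eta>0$. Multiplying locations by $\eta$ gives an admissible trap for $\Phi_W$, with the kernel $k$ and $y=\eta$. Apply Proposition 3. In its construction the heavy weights are positive, and the other weights have the sign of $\sin\pi s$. ∎

### B.2 Relaxed variant: benign kernels

The following criterion isolates the argument of Logarajah et al. (2026, Proposition 3 and Theorem 4).

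**Lemma 13.** *Let $\nu>1$. Suppose that, whenever $P^*$ is a $K$-atom target and $P\ne P^*$ is a finitely supported signed measure with $\Delta=\Delta'=0$ on $\operatorname{supp}P$, the following hold:*

*(i) $P$ has at most $K-1$ atoms;*

*(ii) $\Delta$ does not vanish on any interval.*

*Then $k$ is benign.*

*Proof.* A spurious local minimum of $\bar F$, with any optimal weights, is a local minimum of $F$. Hence $\Delta(x_i)=0$ and $w_i\Delta'(x_i)=0$ for every $i$. If $N\ge K$, then by (i) some particle has zero weight once the weights of coincident particles are merged. By (ii), there are points $x'$ arbitrarily near that particle with $\Delta(x')\ne0$. Moving it to $x'$ and optimising its weight lowers the objective by $\Delta(x')^2/k(0)$, a contradiction. ∎

**Proof of Theorem 7.** Take $c=1$, write $D=d/dx$, and let $L=\prod_j(\lambda_j^2-D^2)$. Let $P$ be as in Lemma 13. Then $L\Delta=P-P^*$ and $\Delta\in C^{2s-2}$. The witness decays exponentially, and is an exponential polynomial on each interval free of atoms.

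Its support is thus a finite union of closed intervals. Let one component have endpoints $\alpha<\beta$, of which $e\in\{0,1,2\}$ are finite. Put $f=\Delta\mathbf 1_{(\alpha,\beta)}$. Then $f\in C^{2s-2}$, and $Lf$ is the restriction of $P-P^*$ to that component. Let $A$ be the number of atoms of $P$ in $(\alpha,\beta)$, and let $S(\cdot)$ count sign changes.

These atoms divide $(\alpha,\beta)$ into $A+1$ intervals. On each one, $f\not\equiv0$ and $f=f'=0$ at the finite endpoints. Consider the continuous function $g=(\lambda_1^2-D^2)f$.

- On a bounded interval, $g$ is not identically zero and is orthogonal to both $e^{\pm\lambda_1x}$. It changes sign at least twice.
- On a half-line, $g$ is not identically zero and is orthogonal to the decaying exponential. It changes sign at least once.

Hence $S(g)\ge2A+e$.

Next, let $\varphi\not\equiv0$ be one of the functions obtained from $g$ by applying further factors $\lambda\pm D$ of $L$. We claim that
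$$S\big((\lambda-D)\varphi\big)\ge S(\varphi)+\mathbf 1_{\{\alpha>-\infty\}},\qquad S\big((\lambda+D)\varphi\big)\ge S(\varphi)+\mathbf 1_{\{\beta<\infty\}}.$$
To see the first inequality, choose continuity points $t_0<\cdots<t_m$ at which $\varphi$ alternates in sign. The function $e^{-\lambda x}\varphi$ vanishes at $+\infty$, and at $\alpha-1$ if $\alpha$ is finite. Append these points to the list. The increments of $e^{-\lambda x}\varphi$ between successive points alternate strictly in sign, and its derivative is $-e^{-\lambda x}(\lambda-D)\varphi$. This argument also covers the last factor, where the derivative is an atomic measure. The second inequality follows by reflection.

Applying the remaining $s-1$ pairs of factors gives $S(Lf)\ge2A+se$.

On the other hand, each sign change of $Lf$ involves a positive atom, which must be an atom of $P$. An interior atom accounts for at most two changes, and an atom at an endpoint for at most one. Thus $S(Lf)\le2A+e$. Since $s\ge2$, we get $e=0$, which is (ii). Now $A$ counts all atoms of $P$, and
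$$2A\le S(P-P^*)\le A+K-1.$$
This is (i). ∎

**Proof of Theorem 8.** For $\theta>0$, the polynomial $1/\hat k$ has zeros off the imaginary axis. So $k$ is not of the form (1), and is not totally positive. It remains to verify the hypotheses of Lemma 13. The notation introduced below is local to this proof.

*Step 1: functions on one gap.* Let $L=(1-D^2)((4-D^2)^2+\theta)$. On any interval, define
$$E(u,v)=\int u'''v'''+9u''v''+(24+\theta)u'v'+(16+\theta)uv-(u'v''+u''v')'.$$
This form is symmetric and invariant under reflection. On $\mathbb R$, the last term integrates to zero and $E$ is the inner product of $\mathcal H_k$.

Call $(u,u',u'')$ the *jet* of $u$. For $h\in(0,\infty]$, let $p$ and $q$ solve $Lu=0$ on $(0,h)$, with jets $(0,0,1)$ and $(0,1,0)$ at $0$, and zero jet at $h$. When $h=\infty$, the last condition means decay. These solutions exist uniquely, because $E$ is positive definite on functions with zero end jets. Put $\tilde p(t)=p(h-t)$, with $\tilde p=0$ if $h=\infty$.

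If $Lu=0$, $v(0)=0$, and $v$ has zero jet at $h$, integration by parts gives
$$E(u,v)=-(u'''-u')(0)\,v''(0)+(u''''-8u'')(0)\,v'(0). \tag{4}$$
Define
$$a=E(p,p)>0,\qquad b=E(p,q),\qquad \tilde a=-E(\tilde p,p),\qquad \tilde b=-E(\tilde p,q),\qquad f=aq-bp.$$
Since $E(f,p)=0$, equation (4) gives $f'''(0)=f'(0)=a$. For finite $h$, equation (4) and reflection give $\tilde a=-p'''(h)$ and $\tilde b=-q'''(h)$.

We shall prove that, for all small $\theta$ and all $h\in(0,\infty]$,
$$p>0\text{ and }f>0\text{ on }(0,h),\qquad p'''(h)<0\text{ and }f'''(h)<0\text{ if }h<\infty. \tag{5}$$

*Step 2: the case $\theta=0$, $h<\infty$.* We use two consequences of Rolle's theorem. Each real factor $D-\lambda$ removes at most one zero from an interval, counting multiplicity. A nonzero solution of a constant-coefficient equation of order $j$ with real roots has at most $j-1$ real zeros.

The function $p$ has five prescribed zeros. It therefore has no others, which proves (5) for $p$.

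The function $f$ has a simple zero at $0$, with $f'(0)>0$, and at least a triple zero at $h$. Suppose it has a fifth zero in $(0,h]$, counting multiplicity. Then $g=(D^2-1)f\not\equiv0$ has three zeros in $(0,h]$. Since $(D^2-4)^2g=0$, these are all its zeros; let $t_1$ be the first. Likewise, $(D+2)g$ has exactly two zeros, both in $[t_1,h]$.

Hence $(g'+2g)/g$ has constant sign on $(-\infty,t_1)$. It tends to $-\infty$ at $t_1$. At $0$, however, it equals $2$, because $g'(0)=f'''(0)-f'(0)=0$. This contradiction proves (5) for $f$.

*Step 3: gaps of bounded length.* Put $t=h\tau$. The functions $h^{-2}p(h\tau)$ and $f(h\tau)$ solve
$$(h^2-D^2)\big((4h^2-D^2)^2+h^4\theta\big)u=0\qquad\text{on }[0,1].$$
Together with their derivatives, they extend continuously to $h=0$. There $(ha,h^2b)$ becomes $(9,36)$, and the two functions become
$$\tfrac12\tau^2(1-\tau)^3\qquad\text{and}\qquad9\tau(1-\tau)^3(1+\tau).$$
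Divide the rescaled functions by $\tau^2(1-\tau)^3$ and $\tau(1-\tau)^3$, respectively. Property (5) says that the quotients are positive on the closed interval $[0,1]$. They are continuous in $(\tau,h,\theta)$, and positive when $\theta=0$ and $h\ge0$. So for each finite $H$, property (5) holds for all $h\le H$ once $\theta$ is small enough.

*Step 4: long gaps.* Let $h\to\infty$ and $\theta\to0$ along any sequence, allowing $h=\infty$. A decaying solution on the half-line depends continuously on its initial jet and on $\theta$. It has the form $ce^{-t}+O(e^{-3t/2})$, uniformly for bounded jets and small $\theta$, with the corresponding estimates for derivatives.

Let $v$ be $p$ or $f$. Write $v(t)=v_1(t)+v_2(h-t)$ with $v_1,v_2$ decaying solutions, omitting $v_2$ if $h=\infty$. The boundary conditions couple their initial jets through matrices of size $O(e^{-h})$. It follows that $(a,b)\to(5,9)$, that the initial jet of $v_2$ is $O(e^{-h})$, and that $v_1$ converges to
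$$e^{-t}-(1+t)e^{-2t}\qquad\text{or}\qquad11e^{-t}-(11+6t)e^{-2t},$$
respectively. Both limits are positive for $t>0$, and have the same order of vanishing at $0$ as $v$. Let $c\in\{1,11\}$ be the coefficient of $e^{-t}$. Then
$$e^tv(t)=c+o(1)+O(e^{-t/2})+O(e^{-2(h-t)}).$$
So $v$ is eventually positive outside a neighbourhood of $h$ of fixed length.

Near $h$, the function $e^hv(h-t)$ converges locally, with derivatives, to $c\phi(t)$. Here $\phi-e^t$ is a decaying solution for $\theta=0$, and $\phi$ has zero jet at $0$. Thus $\phi$ solves $(D-1)(D+1)(D+2)^2\phi=0$ and has a triple zero at $0$. It has no further zeros, so $\phi>0$ on $(0,\infty)$ and $\phi'''(0)>0$.

Hence (5) holds eventually along every such sequence. There are therefore $H$ and $\theta_1>0$ for which it holds whenever $h\ge H$ and $\theta\le\theta_1$. With Step 3, this proves (5).

*Step 5: consequences of (5).* For finite $h$, property (5) gives $\tilde a>0$ and $a\tilde b-b\tilde a>0$. For $h=\infty$, we have $\tilde a=\tilde b=0$.

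Let $w=p+\tilde p>0$. The function $((4-D^2)^2+\theta)w$ is annihilated by $1-D^2$. It equals $C\cosh(t-h/2)$ by symmetry, or $Ce^{-t}$ if $h=\infty$. Its integral against $w$ is $\int((4-D^2)w)^2+\theta w^2>0$, so $C>0$. By (4), its value at $0$ is $b-\tilde b$. Thus
$$b>\tilde b.$$
This gives $b>0$ when $h=\infty$. For finite $h$, we have $ab>a\tilde b>b\tilde a$ and $2(a-\tilde a)=E(w,w)>0$, so again $b>0$.

*Step 6: every gap contains a target atom.* Let $P$ be as in Lemma 13, and put $u=-\Delta$. Let $X=\{\vartheta_1<\cdots<\vartheta_A\}$ be any nonempty finite set containing $\operatorname{supp}P$ on which $u=u'=0$. Then
$$\langle u,v\rangle_{\mathcal H_k}=\int v\,dP^*\qquad\text{for all }v\in H^3\text{ vanishing on }X. \tag{6}$$
Taking $v=u$ shows that $P^*$ has mass outside $X$.

Put $m_i=u''(\vartheta_i)$ and $m_0=m_{A+1}=0$. Use the functions of Step 1 on the gap to the right of $\vartheta_i$. There $u-m_ip-m_{i+1}\tilde p$ has zero end jets, so it is $E$-orthogonal to $p$ and $q$. With all integrals taken over that gap, set
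$$\begin{aligned}
M_i^+&=\int p\,dP^*-E(u,p)=\int p\,dP^*-am_i+\tilde am_{i+1},\\
S_i^+&=\int q\,dP^*-E(u,q)=\int q\,dP^*-bm_i+\tilde bm_{i+1}.
\end{aligned}$$
Define $M_i^-$ and $S_i^-$ in the same way on the gap to the left, using the reflected functions for that gap.

Joining the two functions $p$ at $\vartheta_i$, and extending by zero, gives some $v_i\in H^3$. Joining the two functions $q$ with opposite signs also gives an element of $H^3$. By (6),
$$M_i^++M_i^-=0,\qquad S_i^+=S_i^-=:S_i.$$

The first equations form a linear system for $(m_i)$. Its right-hand side $(\int v_i\,dP^*)_i$ is nonnegative and nonzero. Its matrix is the Gram matrix of the $v_i$, which is positive definite and tridiagonal, with strictly negative entries next to the diagonal. Such a matrix has an entrywise positive inverse. Hence $m_i>0$ for $1\le i\le A$.

Next,
$$aS_i^+-bM_i^+=\int f\,dP^*+(a\tilde b-b\tilde a)\,m_{i+1}\ge0,$$
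and the analogous inequality holds on the left. One of $M_i^\pm$ is nonnegative, and $a,b>0$ on every gap. Therefore $S_i\ge0$ for every $i$.

If a bounded gap $(\vartheta_i,\vartheta_{i+1})$ had no target mass, then
$$S_i+S_{i+1}=(\tilde b-b)(m_i+m_{i+1})<0.$$
If an unbounded gap with endpoint $\vartheta_i$ had none, then $S_i=-bm_i<0$. Both are impossible. So all $A+1$ gaps contain target atoms, and $A\le K-1$.

Taking $X=\operatorname{supp}P$ gives (i), which is trivial if $P=0$. If $\Delta$ vanished on an interval, $X$ could be chosen arbitrarily large. This gives (ii). ∎

**Proof of Corollary 9.** Theorems 6 and 7 prove (a), except for $\nu=1/2$. In that case, rescale so that $k(x)=e^{-|x|}$, and take $P^*=\frac12(\delta_0+\delta_1)$. Fix distinct negative $x_1<\cdots<x_{N-1}$, and let $x_N=t$ be near $0$.

The objective $\bar F$ is a conditional variance for the Ornstein–Uhlenbeck process. By its Markov property,
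$$4\bar F=\begin{cases}1-e^{-2}+(1+e^{-1})^2(1-e^{2t}),&t\le0,\\[2mm] 1-e^{-2(1-t)}+\dfrac{2\sinh t\,\sinh|x_{N-1}|}{\sinh(t+|x_{N-1}|)},&t\ge0.\end{cases}$$
The second expression is $1-e^{-2}+2(1-e^{-2})t+O(t^2)$, locally uniformly in $x_{N-1}$. Thus $t=0$ gives a spurious local minimum for every $N\ge2=K_{1/2}$. Unlike those of Theorem 6, these minima lie on a flat part of the landscape.

For (b), Theorem 4 leaves only Markov kernels of order $1$ or $2$. Order $1$ has just been excluded. In order $2$, either $k$ has the form (1) and is benign, or its characteristic roots are not real. In the latter case $k(x)=Ce^{-\alpha|x|}\cos(\beta|x|+\varphi)$ with $\beta\ne0$. For $P^*=\delta_0$ and $N=1$, the objective $\bar F(x)=k(0)-k(x)^2/k(0)$ then has a spurious local minimum between any two consecutive positive zeros of $k$. ∎

### B.3 Simplex variant

**Proof of Theorem 10.** For a finite set $Z$, let $\Pi_Z$ be the orthogonal projection onto $V_Z^\perp$, and put $k_Z(x,y)=\langle\Pi_Z\delta_x,\Pi_Z\delta_y\rangle$.

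*Step 1: negative conditional covariance.* Take $n=1$ in the proof of Theorem 6, and apply Step 1 of the proof of Proposition 3. Since $\sin\pi s<0$, we obtain $y>0$, a finite set $Z\subset[0,y)$ containing $0$, and a trap for $\Phi_{V_Z}$ in which $b<0$ and $x<0$. At a minimiser in this trap, $b\,k_Z(x,x)=k_Z(x,y)$. Hence $k_Z(x,y)<0$. Fix these $x$, $y$ and $Z$.

*Step 2: the mass constraint.* Let $Z'=Z\cup\{R,2R,\ldots,MR\}$ with $R>y$. Let $h\in V_{Z'}$ represent the total mass functional on $V_{Z'}$. For $t\in\{x,y\}$, let $v_t$ be the nearest point to $\delta_t$ among the elements of $V_{Z'}$ of mass one. Then
$$\delta_t-v_t=\Pi_{Z'}\delta_t-\frac{1-\langle h,\delta_t\rangle}{\|h\|^2}\,h,$$
and so
$$\langle\delta_x-v_x,\delta_y-v_y\rangle=k_{Z'}(x,y)+\frac{(1-\langle h,\delta_x\rangle)(1-\langle h,\delta_y\rangle)}{\|h\|^2}. \tag{7}$$

As $R\to\infty$, the functionals at each added point become asymptotically orthogonal to those at all other points, including $x$ and $y$. Write $h_Z$ for the mass representer on $V_Z$. Then
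$$k_{Z'}(x,y)\to k_Z(x,y),\qquad\langle h,\delta_t\rangle\to\langle h_Z,\delta_t\rangle,\qquad\|h\|^2\to\|h_Z\|^2+M/k(0).$$
Choosing $M$ large, and then $R$ large, makes (7) negative.

*Step 3: the active particles.* Use the notation of Lemma 12 for $Z'$, with $\xi_z\ne y$ throughout $\overline U$. Rescale the simplex so that both measures have total mass $|Z'|+\varepsilon$, and take $P^*=Q_0+\varepsilon\delta_y$. This target has $K=|Z'|+1$ atoms. Let $P=Q_{a,\xi}$ minimise $\|P-P^*\|$ over the parameters in $\overline U$ with that total mass.

Then $v_\varepsilon=(P-Q_0)/\varepsilon$ has mass one. By Lemma 12(b),
$$\limsup_{\varepsilon\to0}\|\delta_y-v_\varepsilon\|\le\|\delta_y-v_y\|.$$
By Lemma 12(a), the minimiser lies in $U$ for small $\varepsilon$, and the weak limit points of $v_\varepsilon$ lie in $V_{Z'}$. They have mass one, since the supports stay bounded. Uniqueness of the nearest point gives $v_\varepsilon\rightharpoonup v_y$. Therefore
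$$\frac{\Delta(x)-\Delta(\xi_0)}\varepsilon=\langle v_\varepsilon-\delta_y,\delta_x-\delta_{\xi_0}\rangle\longrightarrow\langle v_y-\delta_y,\delta_x-\delta_0\rangle=-\langle\delta_y-v_y,\delta_x-v_x\rangle>0.$$
The last equality holds because $v_x-\delta_0\in V_{Z'}$ has mass zero, and is thus orthogonal to $\delta_y-v_y$. Fix $\varepsilon$ so small that $(a,\xi)\in U$ and $\Delta(x)>\Delta(\xi_0)$. As $y$ is not an atom of $P$, we have $\|P-P^*\|>0$.

*Step 4: any number of particles.* For $N\ge K$, add $N-|Z'|$ particles at $x$ with zero weight. Every nearby feasible configuration can be written as
$$P'=Q'+\sum_ib_i(\delta_{x_i}-\delta_{\xi_0'}),\qquad b_i\ge0.$$
Here $(b_i,x_i)$ are the added particles, and $Q'$ is obtained from $P'$ by moving their mass to the particle $\xi_0'$ near $\xi_0$. The measure $Q'$ is a competitor in Step 3. By continuity, $\langle Q'-P^*,\delta_{x_i}-\delta_{\xi_0'}\rangle>0$. Hence
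$$\|P'-P^*\|^2\ge\|Q'-P^*\|^2+2\sum_ib_i\langle Q'-P^*,\delta_{x_i}-\delta_{\xi_0'}\rangle\ge\|P-P^*\|^2.$$
The configuration is a local minimum. After normalisation its MMD is $c_0=\|P-P^*\|/(|Z'|+\varepsilon)$, which does not depend on $N$. ∎
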